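# SIDE BETS: A NORMAL FORM FOR PASSIVE DEFENCES OF BYZANTINE COMMITTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening agents against their clean history can rescue a committee from a corrupted majority, but a mimic that preserves the screened statistics escapes. We determine what a better defence could achieve. Our model has i.i.d. decisions, finite reports, and an adversary that sees the correct answer and all honest reports. The defence may be any algorithm that reads the questions, reports and clean history, provided it poses no questions of its own and receives no labels during the session.

We prove a normal form. Every such defence can be compiled, as a black box and with additional clean data, into **Ledger**, an online rule that keeps one weight per possible coalition. The risk that the original attains against stationary attacks, Ledger attains against adaptive attacks, up to any ε and a start-up cost independent of the session length.

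The normal form shows that tolerating k corrupted members is equivalent to predicting with 2k members missing, within a sharp factor of two in error. In particular, on binary decisions, any defence against a corrupted majority can be distilled, with arbitrarily small loss, into a predictor that uses no committee. Training is polynomial in the number of report profiles, and hence exponential in committee size and report length. For unanimous committees with half to under two thirds corrupted, a judge comparing two answers to one question matches every defence, at an evaluation overhead polynomial in answer length.

## 1 INTRODUCTION

One prompt injection can corrupt most members of a language-model committee. Anonymous (2026) responds with Sentinel, which tests a window of each member's outputs against that member's clean history. That work also identifies an attack its screen cannot see: a coupling that changes the answers while preserving their marginal law. It suggests joint statistics or a trusted reader of the questions as remedies, and leaves robustness to an arbitrary Byzantine majority open.

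Analysing another statistic would only move the question to the next one. A defence could compare members, call a trusted model, or fit a network to the window. An information-theoretic bound does not settle the matter either. When the question determines the answer, an unrestricted reader needs no committee. We therefore seek a *reduction*: given the code of any successful defence, what else can be built from it?

Our answer is a rule for one decision, together with zero-sum bets among the hypotheses about who is corrupt. The bets are settled on the reports alone, without labels. In expectation, any attack that causes excess error must transfer weight to the true hypothesis. Since that weight cannot exceed one, the total excess is bounded. The same object shows how much of the task the original defence could already do by itself.

**Contributions.** All results concern the passive, i.i.d. model of §4.1.

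- *A normal form.* Every defence yields a one-decision wager with the same risk up to ε, simultaneously for every coalition (Theorem 1). Repeating the wager withstands adaptive attacks and changing coalitions. The cost per change is nearly linear in the original window (Theorem 2). Members may be arbitrarily correlated.
- *Both directions of the robustness boundary.* For 0–1 loss, tolerating k corrupted members and predicting without 2k members reduce to each other, with sharp constants (Theorem 3). For short reports, a per-agent screen with no blind spot can be turned efficiently into a clone of the agent (Corollary 4).
- *A counterpart for long answers.* For unanimous committees with at least half the members corrupted, defences are equivalent to pairwise judges. The equivalence is lossless below two-thirds corruption and holds within a factor of two beyond it (Theorem 5). The judge is efficient to evaluate, though our training procedure enumerates answers.

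## 2 RELATED WORK

Defences for LLM committees include inspector models (Huang et al., 2025), receiver-side filtering (Lee et al., 2026) and per-agent screening (Anonymous, 2026). The last is our starting point. Its limit theorem covers tests of one member's marginals, whereas ours cover all passive defences.

Information theory treats Byzantine sources with a known law. Kosut & Tong (2008) study conditionally independent observers. Anilkumar et al. (2025) characterise the functions recoverable with vanishing distortion when the adversary sees only its own sources. The exchange of one error for two erasures is classical in coding and appears in secure estimation (Fawzi et al., 2014). Theorem 3 establishes it at every error level, for an unknown law, through black-box reductions.

Blanc & Valiant (2024) show that subsampling makes a batch algorithm for oblivious corruption robust to adaptive corruption. Our conversion produces a rule that acts on each decision as it arrives. In games with a known model, related conversions come from approachability with partial monitoring (Perchet, 2011) and the information ratio (Lattimore & György, 2021). Budget-balanced transfers go back at least to Fudenberg & Levine (1994). Those constructions solve an optimisation problem over the model. Our main step extracts the transfers from calls to an existing defence.

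Turning distinguishers into predictors is the subject of hard-core lemmas (Impagliazzo, 1995; Holenstein, 2005) and of learning by refutation (Vadhan, 2017). The unanimous two-member case of our distillation is closely related to Holenstein's tight lemma. We also borrow multiplicative weights over corrupted inputs (Feige et al., 2015), Russo's (1981) differentiation of a product measure, and the weight floor of Herbster & Warmuth (1998).

## 3 MOTIVATING CASE STUDY

Five identical members answer balanced four-option questions. Their common answer is correct with probability p ≥ 1/2 and is otherwise uniform among the wrong options. Three members are corrupted, and the defender cannot read the questions.

Suppose members 1 and 2 are honest. Member 3 reports a constant. Members 4 and 5 report one option, uniform among those that are neither correct nor the honest answer. The defender sees a uniform ordered pair of distinct options. It sees the same law under the mirror attack, in which members 4 and 5 are honest.

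Averaged over the two attacks, each of the pair is correct with probability p/2, and each other option with probability (1−p)/2. No window therefore guarantees accuracy above p/2. A uniform choice among the answers with at least two votes attains this value.

Now give the defender a trusted model that reads the questions. One might hope that its weak evidence, accumulated over a window, identifies the honest pair even though the task is beyond it. Theorem 3 shows what this hope entails. If the resulting defence has error 0.05 against every stationary attack, then polynomially many calls to it answer new questions with error about 0.10 or less, with no committee present.

## 4 METHOD

§4.2 extracts a wager from a defence, and §4.3 turns wagers into an online rule. §4.4 and §4.5 derive the limits on all passive defences. Proofs are in Appendix B.

### 4.1 Setup and Notation

**Agents and decisions.** A *clean record* s = (x, y, z) consists of a question x, a correct action y, and the reports z = (z₁, …, z_N) of N members. Actions lie in a finite set 𝒜 of size V, and report profiles in a finite product set 𝒵. Records are i.i.d. from an arbitrary unknown law P.

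The loss ℓ(a, y) lies in [0,1] and is extended linearly to distributions over actions. One may take y to be the uncorrupted committee's decision, in which case no ground truth is needed. All maps are assumed measurable, and real arithmetic has unit cost.

**Threat model.** Let 𝒞 be a family of G possible coalitions. Coalition C sees s and shows the defender any *view* in

$$O_C(s)=\{(x,z'):\ z'_i=z_i\text{ for all }i\notin C\}.$$

Let K ≥ 2 bound the size of these sets. Theorems 1 and 2 hold for any nonempty sets O_C(s) of at most K views that can be listed from s.

A *stationary* attack draws each view independently from a fixed kernel κ(· | s) supported on O_C(s). An *adaptive* attack may also use all past records and actions, and the defender's training data. It does not see the fresh coins used for the current action.

**Defences.** A *defence* D is any randomised algorithm that takes n clean records and W views and returns W actions. It may read the whole window before acting. Its *risk* against C is

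$$R_D(C)=\sup_{\kappa\ \text{stationary}}\ \mathbb E\,\frac1W\sum_{j=1}^W\ell(a_j,y_j).$$

Such a defence is *passive*: it chooses no questions and sees no session labels. Voting, inspectors that read the reports, and Sentinel with finite-precision reports are examples.

### 4.2 Every defence contains a wager

A *wager* at a distribution λ on 𝒞, with *stake* B, assigns to each view o an action distribution π(o) and payoffs e_C(o) > 0 satisfying

$$\sum_C\lambda_C\,e_C(o)=1. \tag{1}$$

Its *charge* and *worst-case charge* are

$$c_C(y,o)=\ell(\pi(o),y)-B\ln e_C(o),\qquad u_C(s)=\max_{o\in O_C(s)}c_C(y,o). \tag{2}$$

Thus u_C is the most harm C can do at one decision, net of the weight it transfers to the hypothesis that C is corrupt. Its definition involves no window and no assumption on the attack.

**Theorem 1 (Extraction).** *Let D be a defence, λ a distribution on 𝒞, and ε, β ∈ (0,1). Put*

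$$B=\frac{128W}{\varepsilon},\qquad M=\Big\lceil \frac{256W^2\ln(KG/\beta)}{\varepsilon^2}\Big\rceil .$$

*Given black-box access to D and O(MGW(n+W)) clean records, a procedure Fit outputs a wager at λ with stake B and |u_C| ≤ 4W. With probability at least 1−β,*

$$\mathbb E_{s\sim P}\,u_C(s)\le R_D(C)+\varepsilon\qquad\text{for every }C\in\mathcal C. \tag{3}$$

*Evaluating the wager at a view takes at most M(GW+1) calls to D. Fit uses a number of operations and calls polynomial in K, G, M, n and W.* [Proof: Appendix B.1]

The construction acts by placing the current view in a simulated window, drawn from the λ-mixture of attacks. In the world where C is corrupt, this is the wrong window, and D may do badly on it. We interpolate from the right window law to the mixture. The derivative of D's loss along this path is the difference between two expectations of a function of *one view*. That function needs no label for the view, so it can serve as a bet. Its second moment is only O(W), although its range can be of order W. This makes the stake linear in W.

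**Efficient attacks suffice.** The proof applies D's guarantee only to attacks that Fit itself constructs and samples. In Theorems 1 and 2, R_D(C) can therefore be replaced by the supremum over those attacks.

### 4.3 Repeating the wager

Put q = ⌈BG/ε⌉. For a positive distribution λ, let round(λ) be the distribution proportional to (⌈qλ_C⌉)_C. Let Λ consist of the distributions proportional to vectors in {1, …, q}^G.

Ledger starts with uniform λ. At each decision it takes Fit's wager at λ, draws its action from π(o), and updates

$$\lambda\leftarrow\operatorname{round}\big((\lambda_C\,e_C(o))_C\big). \tag{4}$$

Every call to Fit uses the same stored records and random seed, with failure parameter β/q^G. The grid Λ is never enumerated. The data size and the time per decision are polynomial in K, G, n, W, 1/ε and ln(1/β).

**Theorem 2 (Normal form).** *With probability at least 1−β over the stored records and seed, the following hold for all T.*

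*(i) Let an adaptive adversary choose a coalition C_t ∈ 𝒞 before record t is drawn, changing it at most S times. Then Ledger satisfies*

$$\mathbb E\sum_{t=1}^T\big[\ell(a_t,y_t)-R_D(C_t)\big]\le 2\varepsilon T+(S+1)\,\frac{128W}{\varepsilon}\ln\frac{130WG}{\varepsilon^2}.$$

*(ii) Let a fixed coalition C also see all future records. Put L = ⌈32W²G ln q/ε²⌉ and apply (4) once per L decisions, using the mean payoff over the block. The expected total loss is at most*

$$(R_D(C)+3\varepsilon)T+BL\ln(q+G)+L.$$

[Proof: Appendix B.2]

Ledger is not told the risks R_D(C), and it matches all of them at once. If ∅ ∈ 𝒞, this includes D's accuracy when nobody attacks. Given enough clean data, stationary attacks therefore determine the long-run risk achievable against all attacks.

### 4.4 What no passive defence can exceed

From here on, ℓ is the 0–1 loss and 𝒞 consists of all coalitions of size k, where 1 ≤ k < N.

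For J ⊆ [N], a *J-student* is a randomised predictor that sees only x and the clean reports z_J. It may abstain, as in Chow (1970). Its *risk* is the probability of a wrong answer plus half the probability of abstaining.

**Theorem 3 (k corrupted members cost 2k missing ones).** *Let h = max{N−2k, 0}.*

*(i) Suppose R_D(C) ≤ r for every C. For each J of size h, clean records and calls to D yield, with probability at least 1−β, a J-student of risk at most r+ε. Its data, training and prediction costs are polynomial in |𝒵|, V, n, W, 1/ε and ln(1/β).*

*(ii) Conversely, suppose we have a J-student of risk at most ρ for every J of size h. For each T, an explicit online rule makes at most 2ρT + 2√(NT) expected errors against every adaptive attack by a fixed coalition. It uses no further data, and polynomially many operations and student calls in G and V per decision.*

*(iii) Neither the coefficient 1 of r nor the coefficient 2 of ρ can be replaced by a smaller universal constant.* [Proof: Appendix B.3]

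When k ≥ N/2, the student sees no member. For binary decisions, replacing abstention by a fair coin gives a committee-free predictor of error at most r+ε. For any V, replacing it by a fixed answer gives error at most 2(r+ε).

This gives the price of closing the gap left by Anonymous (2026). Consider one agent with finitely many possible reports, each of which selects an answer. An attack's *alteration rate* is the probability that it changes the selected answer.

**Corollary 4 (A screen without a blind spot yields a clone).** *Suppose a screen, reading questions and reports, rejects a clean window with probability at most δ. Suppose also that it accepts every stationary attack of alteration rate above α with probability at most δ. Then, at the cost and confidence of Theorem 3(i), it yields a predictor of the agent's answer from the question alone, with error at most 2 max{α, δ} + 2ε.* [Proof: Appendix B.4]

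### 4.5 Long answers

For free-form answers V is exponential, and checking can be much easier than answering. The defence then reduces to a judge.

Call the committee *unanimous* if reports lie in 𝒜 and every clean member reports y. Replicas of a deterministic model are unanimous when y is that model's clean answer. A *judge* computes, for distinct answers a and b, the probability φ_x(a,b) of rejecting a in favour of b, where φ_x(a,b) + φ_x(b,a) = 1. Its *error* is

$$\mathbb E\max_{b\ne y}\phi_x(y,b).$$

**Theorem 5 (One decision suffices for a unanimous committee).** *Let the committee be unanimous and N/2 ≤ k < N.*

*(i) A defence of risk at most r against every coalition yields, with probability at least 1−β, a judge of error at most r+ε. One comparison takes O(W³ ln(2V/β)/ε²) calls to D. Training is polynomial in V, n, W, 1/ε and ln(1/β).*

*(ii) A judge of error ρ yields a memoryless defence of error at most 2ρ against every attack. If k < 2N/3, the error is at most ρ.* [Proof: Appendix B.5]

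For three corrupted replicas out of five, windows and reputations thus add nothing to what a comparison of two answers can guarantee.

## 5 WORKED INSTANCES

### 5.1 Memory and peers matter below one half

Let y be a fair bit and x be uninformative. Let N members, with N a multiple of ten, be independently correct with probability 0.6. Take k = N/5.

The coalition forces an exact tie, arranging its own votes uniformly, whenever it can. Otherwise it changes nothing. It can force a tie when the number of correct honest votes lies in [0.3N, 0.5N]. That number is binomial with mean 0.48N, so this happens with probability 1−o(1).

Averaged over a uniform coalition, the forced tie is a uniform balanced vector, independent of y. Every memoryless rule therefore has error at least 1/2−o(1) against some coalition. Each member's own reports remain i.i.d. fair bits, so no peer-free screen has power above its size.

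In contrast, apply Theorem 3(ii) with majority votes over 0.6N members as the students. By Hoeffding's inequality, the error rate is at most 2e^{−0.012N} + 2√(N/T).

### 5.2 The exact value for three replicas out of five

Let m(x) = max_a P(y = a | x). Consider a unanimous committee with N/2 ≤ k < 2N/3, and a defender with unlimited computation that knows P. Its optimal worst-case risk is exactly

$$\mathbb E\min\{\tfrac12,\ 1-m(x)\}.$$

No ∅-student has smaller risk, so Theorem 3(i) gives the lower bound. For the upper bound, apply Theorem 5(ii) to the judge that prefers the most likely answer when m(x) > 1/2 and otherwise tosses a coin.

This is half the alteration cap min{1, 2(1−m)} of Anonymous (2026), taken question by question. In this regime that cap governs every passive defence.

### 5.3 Checkable answers escape distillation

Suppose f is a one-way permutation. Let y be a uniform string, let x = f(y), and let the committee be unanimous. Checking each report against x gives zero risk for every k < N. Yet every polynomial-time ∅-student has risk at least 1/2−o(1). If one-way permutations exist, Theorem 3(i) cannot be made polynomial in answer length.

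## 6 CONCLUSION

For i.i.d. decisions, every passive defence of a Byzantine committee reduces to a one-decision rule with balanced bets. The reduction upgrades stationary guarantees to adaptive ones and shows where those guarantees come from. With short reports, they come from the ability to predict without 2k members. With long answers and unanimous members under a corrupted majority, they come from the ability to compare two answers.

## A LIMITATIONS

**The defence is passive.** Inserted gold questions, task feedback and cross-examination lie outside the model. Cross-examination can be much stronger (Hirahara, 2015). We also exclude environments in which the committee's actions change later questions.

**The adversary is well informed.** It sees y and the honest reports. A defence that works only against less informed adversaries need not be distillable.

**The reductions are expensive.** They use more clean data and computation than D does. K and G can be exponential in N, and K grows with the precision of reported confidences. A committee may still save data or computation when it adds no attainable accuracy. We report no experiments and do not claim that the polynomial overheads are optimal.

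## B PROOFS AND SUPPORTING RESULTS

Write μf = ∫f dμ and r_C = R_D(C). We use three standard facts (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2 and Appendix A). In each, all variables lie in a fixed interval of length A.

- **Exponential weights.** Over M rounds with at most K options, choose each option with probability proportional to exp(η × its past gain), where η = √(8 ln K/M)/A. For every sequence of gains, the sum of the weighted mean gains is at least the best option's total minus A√(M ln K/2).
- **Azuma–Hoeffding.** A sum of M adapted variables exceeds the sum of their conditional means by more than A√(M ln(1/β)/2) with probability at most β.
- **Maximal inequality.** Consider m sums, each of L independent variables and each centred at its mean. Their maximum has expectation at most A√(L ln m/2).

### B.1 Proof of Theorem 1

We first respond to one known attack per coalition. We then remove the dependence on those attacks.

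**Lemma 6 (Response).** *Fix a stationary attack for each C, and let Q_C be the resulting law of (y, o). From O(GW(n+W)) independent records, clean or attacked, one can build a random wager at λ with stake B such that |c_C| ≤ 4W everywhere and*

$$\mathbb E\,[Q_Cc_C]\le r_C+\varepsilon/2\qquad\text{for every }C.$$

*Evaluating it at a view takes at most GW+1 calls to D.*

*Proof.* Let w = W−1. Define D̃(o; v₁, …, v_w; ξ) by placing the W views in uniformly random order, running D, and returning its action for o. The variable ξ contains the order, a fresh clean history and D's coins. If W = 1, take π(o) = D̃(o; ξ) and e_C = 1. Assume now that w ≥ 1.

**Step 1: interpolation.** Let μ_C be the view marginal of Q_C, and put μ̄ = Σ_C λ_C μ_C. Fix C and define

$$H(v_1,\dots,v_w)=\mathbb E_{(y,o)\sim Q_C,\ \xi}\ \ell\big(\tilde D(o;v_1,\dots,v_w;\xi),y\big).$$

This function is symmetric and takes values in [0,1]. For θ ∈ [0,1], put

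$$\mu_\theta=(1-\theta)\mu_C+\theta\bar\mu,\qquad \psi_C(\theta)=\mu_\theta^{\otimes w}H,\qquad f_\theta(v)=\mu_\theta^{\otimes(w-1)}H(v,\cdot)-\psi_C(\theta).$$

At θ = 0 all W views are i.i.d. under C's attack, so ψ_C(0) ≤ r_C. By the product rule and symmetry, ψ′_C(θ) = w(μ̄f_θ − μ_C f_θ). Setting F_C = w∫₀¹ f_θ dθ gives

$$\bar\mu F_C-\mu_CF_C=\psi_C(1)-\psi_C(0). \tag{5}$$

**Step 2: second moments.** Draw v₁, …, v_w i.i.d. from μ_θ, and let Z = Σ_j f_θ(v_j). Both Var Z and Cov(H, Z) equal w μ_θ(f_θ²). Cauchy–Schwarz gives w μ_θ(f_θ²) ≤ Var H ≤ 1/4. Hence

$$\|wf_\theta\|_{L^2(\mu_\theta)}\le\sqrt w/2.$$

For 0 < θ < 1 we have μ̄ ≤ μ_θ/θ and μ_C ≤ μ_θ/(1−θ). Since ∫₀¹ θ^{−1/2} dθ = 2, Minkowski's inequality yields

$$\bar\mu(F_C^2)\le w,\qquad \mu_C(F_C^2)\le w. \tag{6}$$

**Step 3: sampling.** Independently for j = 1, …, W, draw the following:

- a uniform θ_j ∈ [0,1];
- a tuple **v**_j of w−1 views, i.i.d. from μ_{θ_j};
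- a pair (y_j, o_j) from Q_C and a fresh ξ_j.

Define

$$\hat F_C(v)=\frac wW\sum_{j=1}^W\ell\big(\tilde D(o_j;v,\mathbf v_j;\xi_j),y_j\big)\in[0,w].$$

For the analysis, put F°_C = F̂_C − (w/W)Σ_j ψ_C(θ_j). At each fixed v, this is an average of W independent variables in [−w, w] with mean F_C(v). Thus 𝔼F°_C(v)² ≤ F_C(v)² + W. By (6),

$$\mathbb E\,\bar\mu\big((F_C^\circ)^2\big)\le2W,\qquad \mathbb E\,\mu_C\big((F_C^\circ)^2\big)\le2W. \tag{7}$$

Carry out Steps 1–3 for every C.

**Step 4: balanced bets.** Draw fresh independent views ω_C and ω′_C from each μ_C. Define

$$\tau_C(o)=\sum_{C'}\lambda_{C'}\Big[\hat F_{C'}(o)-\hat F_{C'}(\omega_C)-\hat F_C(o)+\hat F_C(\omega_{C'})\Big].$$

The bracket is antisymmetric in (C, C′), so Σ_C λ_C τ_C(o) = 0. Also |τ_C| ≤ 2W, and replacing each F̂ by F° leaves τ_C unchanged.

When o is drawn from μ_C, the first two terms have equal means. The last two, together with (5), give

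$$\mathbb E\,\mu_C\tau_C=\psi_C(1)-\psi_C(0). \tag{8}$$

To bound the second moment, apply Jensen's inequality to the sum over C′. Then bound the squared bracket by four times the sum of its four squared terms, written with F°. After averaging with weights λ_Cλ_{C′}, each of the four terms is at most 2W by (7). Therefore

$$\sum_C\lambda_C\,\mathbb E\,\mu_C(\tau_C^2)\le32W. \tag{9}$$

**Step 5: payoffs.** Bound (9) holds only on average over C. We therefore compensate each coalition for its own second moment. Put

$$\nu_C=\frac{2\tau_C(\omega'_C)^2}{B^2},\qquad \bar\nu=\sum_C\lambda_C\nu_C,\qquad e_C(o)=\frac{1+\tau_C(o)/B+\nu_C}{1+\bar\nu}.$$

Since |τ_C|/B ≤ 1/64, these payoffs are positive. They satisfy (1).

For |α| ≤ 1/2 and 0 ≤ ν ≤ 1/2,

$$\ln(1+\alpha+\nu)\ge\ln(1+\alpha)+\frac{\nu}{1+\alpha+\nu}\ge\alpha-\alpha^2+\frac\nu2 .$$

Consequently

$$-B\ln e_C(o)\le-\tau_C(o)+\frac{\tau_C(o)^2-\tau_C(\omega'_C)^2}{B}+B\bar\nu. \tag{10}$$

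When o is drawn from μ_C, the middle term has mean zero. By (9), 𝔼Bν̄ ≤ 64W/B = ε/2.

Finally, draw v̄₁, …, v̄_w from μ̄ and a fresh ξ̄. Let π(o) be the point mass at D̃(o; v̄₁, …, v̄_w; ξ̄). Its expected loss under Q_C is ψ_C(1). By (8) and (10),

$$\mathbb E\,[Q_Cc_C]\le\psi_C(1)-\big(\psi_C(1)-\psi_C(0)\big)+\varepsilon/2\le r_C+\varepsilon/2.$$

For the range, (10) gives −B ln e_C ≤ 2W + 12W²/B ≤ 3W. In the other direction, B ln e_C ≤ τ_C + Bν_C ≤ 3W. Hence |c_C| ≤ 4W. The record and call counts follow from Steps 3–5, with the values at ω_C and ω′_C stored. □

*Proof of Theorem 1.* For i = 1, …, M, define attacks by

$$\kappa^i_C(o\mid s)\ \propto\ \exp\Big(\eta\sum_{j<i}c^j_C(y,o)\Big)\quad\text{on }O_C(s),\qquad \eta=\frac{\sqrt{8\ln K/M}}{8W}. \tag{11}$$

Apply Lemma 6 to these attacks with fresh records, obtaining (π^i, e^i) with charges c^i_C. Output the averages π = M⁻¹Σ_i π^i and e_C = M⁻¹Σ_i e^i_C.

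Condition (1) is preserved. Convexity of −ln gives c_C ≤ M⁻¹Σ_i c^i_C. The bound |B ln e_C| ≤ 3W is also preserved, so |u_C| ≤ 4W.

For each fixed s and C, (11) is exponential weights on O_C(s). Its guarantee gives

$$u_C(s)\le\frac1M\sum_i\mathbb E_{o\sim\kappa^i_C(\cdot\mid s)}\,c^i_C(y,o)+8W\sqrt{\frac{\ln K}{2M}}.$$

Integrate over s drawn from P. The i-th summand becomes X^i_C = Q^i_C c^i_C, which lies in [−4W, 4W]. By Lemma 6, its conditional mean given earlier iterations is at most r_C + ε/2.

Azuma–Hoeffding and a union bound show that, with probability at least 1−β, every C satisfies

$$\mathbb E\,u_C\le r_C+\frac\varepsilon2+8W\,\frac{\sqrt{\ln K}+\sqrt{\ln(G/\beta)}}{\sqrt{2M}}\le r_C+\frac\varepsilon2+8W\sqrt{\frac{\ln(KG/\beta)}{M}}\le r_C+\varepsilon.$$

To sample from Q^i_C, take one clean record and evaluate the earlier charges on its at most K views. This gives the stated running time. □

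### B.2 Proof of Theorem 2

For each fixed λ ∈ Λ, Fit fails with probability at most β/q^G. Since |Λ| ≤ q^G, a union bound gives (3) at every grid point with probability at least 1−β. Condition on such an outcome, and write u^λ_C for the worst-case charge at λ.

Because Σ_C⌈qλ_C⌉ ≤ q+G, rounding satisfies

$$\operatorname{round}(\lambda)_C\ge e^{-G/q}\lambda_C,\qquad \operatorname{round}(\lambda)_C\ge\frac1{q+G}. \tag{12}$$

The initial uniform weights also satisfy the second bound.

*Proof of part (i).* By (1), the vector rounded in (4) is a distribution. Thus

$$\ln e^t_C(o_t)\le\ln\lambda^{t+1}_C-\ln\lambda^t_C+G/q.$$

Sum over an interval I on which C_t = C. Using (12) and BG/q ≤ ε, we obtain, on every sample path,

$$\sum_{t\in I}B\ln e^t_C(o_t)\le B\ln(q+G)+\varepsilon|I|. \tag{13}$$

Whatever view the adversary chooses, (2) gives

$$\ell(\pi^t(o_t),y_t)\le u^{\lambda^t}_{C_t}(s_t)+B\ln e^t_{C_t}(o_t).$$

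Both λ^t and C_t are determined before s_t is drawn. By (3), the first term has conditional mean at most r_{C_t} + ε. Sum over t and apply (13) to the at most S+1 intervals. The claim follows because q+G ≤ 130WG/ε². □

*Proof of part (ii).* In a full block, let ē_C be the mean payoff. By (2) and concavity of ln,

$$\sum_t\ell(\pi(o_t),y_t)\le\max_{\lambda\in\Lambda}\sum_tu^\lambda_C(s_t)+BL\ln\bar e_C.$$

The maximum depends only on the block's clean records. By (3) and the maximal inequality, its mean is at most

$$L(r_C+\varepsilon)+8W\sqrt{LG\ln q/2}\le L(r_C+2\varepsilon).$$

As in (13), the last terms sum over blocks to at most BL ln(q+G) + εT. An incomplete final block costs at most L. □

### B.3 Proof of Theorem 3

*Proof of part (i).* Choose distinct coalitions C₁, C₂ of size k with union [N]∖J. Apply Theorem 1 to these two coalitions with λ = (1/2, 1/2). Then e₁ + e₂ = 2, so ln e₁ + ln e₂ ≤ 0.

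Given (x, z_J), define for each answer a

$$U_j(a)=\min_{z':\,z'_J=z_J}u_{C_j}(x,a,z'),\qquad U(a)=\tfrac12\big(U_1(a)+U_2(a)\big).$$

The true profile is a candidate in each minimum, so 𝔼U(y) ≤ r+ε.

Fix answers a and b, and let z¹ and z² attain U₁(a) and U₂(b). Form a view o that agrees with z¹ outside C₁ and with z² on C₁. A member outside C₂ lies in C₁ or in J, so o also agrees with z² outside C₂. Thus o lies in both O_{C₁}(x, a, z¹) and O_{C₂}(x, b, z²). It follows that

$$U_1(a)+U_2(b)\ge\ell(\pi(o),a)+\ell(\pi(o),b)-B\ln\big(e_1(o)e_2(o)\big)\ge\mathbf 1[a\ne b].$$

Hence U ≥ 0, and U(a) + U(b) ≥ 1 whenever a ≠ b.

The student finds a minimiser a* of U and sets θ = min{U(a*), 1/2}. It abstains with probability 2θ and otherwise answers a*.

- If y = a*, its loss is θ ≤ U(y).
- If y ≠ a*, its loss is 1−θ. This is at most U(y), because U(y) ≥ max{1−U(a*), U(a*)}.

Its risk is therefore at most r+ε. Computing U requires only enumerating answers and pairs of profiles. □

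*Proof of part (ii).* Extend the 0–1 metric to a metric d on 𝒜 ∪ {⊥} by placing the abstention ⊥ at distance 1/2 from every answer.

For each unordered pair C, C′, allowing C = C′, fix a set J of size h disjoint from both. At each decision, let v_{CC′} = v_{C′C} be that J-student's output on the reports received. Given weights λ, define

$$\gamma_C=\min_{a\in\mathcal A}\sum_{C'}\lambda_{C'}\,d(a,v_{CC'}),\qquad \tau_C=\sum_{C'}\lambda_{C'}\,d(b_{C'},v_{CC'})-\gamma_C,$$

where b_C attains the minimum defining γ_C. Then |τ_C| ≤ 1, and the symmetry of v gives Σ_C λ_C τ_C = 0.

Start with uniform weights and fix B ≥ 2. At each decision, output b_{C′} with probability λ_{C′}, and multiply each λ_C by 1 + τ_C/B. The weights remain a distribution.

Let C be the true coalition, and put Δ = Σ_{C′} λ_{C′} d(v_{CC′}, y). Every student in this sum reads only honest members. The weights depend only on the past, so 𝔼Δ ≤ ρ. Taking a = y shows that γ_C ≤ Δ. By the triangle inequality, the error probability is at most

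$$\tau_C+\gamma_C+\Delta\le\tau_C+2\Delta\le B\ln(1+\tau_C/B)+1/B+2\Delta.$$

The logarithmic terms sum to at most B ln G. The expected number of errors is thus at most 2ρT + T/B + B ln G.

Take B = √(T/ln G) and use ln G ≤ N. If this B is below 2, the claimed bound exceeds T and holds trivially. □

*Proof of part (iii).* Let x be constant and y a fair bit, with k ≥ N/2. A coin has risk 1/2 as a defence, and every ∅-student has risk 1/2. So the coefficient of r is optimal.

For the other coefficient, let x be constant, y be uniform on ℤ_N, the committee be unanimous, and k = N−1. Always abstaining gives ρ = 1/2. When member i is the honest one, let member j report y+j−i.

Every view then has the form (c+1, …, c+N) with c uniform, so the law of the session does not depend on i. The correct answer is c+i, so any action is correct for exactly one i. Every defence therefore has error rate at least 1−1/N against some coalition. This tends to 2ρ as N grows. □

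### B.4 Proof of Corollary 4

Form a two-member committee in which both members give the agent's clean report, and let y be the answer that report selects. Run the screen on member 1. Follow member 1 if it passes, and member 2 otherwise.

If member 2 is corrupt, the risk is at most δ. If member 1 is corrupt, the expected loss is at most both the alteration rate and the probability of passing. It is therefore at most max{α, δ}.

Apply Theorem 3(i) with N = 2 and k = 1. Replacing abstentions by a fixed answer at most doubles the risk. □

### B.5 Proof of Theorem 5

*Proof of part (i).* Choose disjoint sets H₁, H₂ of N−k members, with complements C₁, C₂. Let o(a,b) be the view at x in which H₁ reports a, H₂ reports b, and all other members report one fixed answer.

Restrict C₁ to the views o(y,b) and C₂ to the views o(a,y). This cannot increase D's risk. Apply Theorem 1 with K = V and λ = (1/2, 1/2).

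Let U(a) be the mean of u_{C₁} and u_{C₂} at the unanimous record with answer a. Then 𝔼U(y) ≤ r+ε. Put τ = B(e₁−1) = −B(e₂−1), and define

$$p(a,b)=\tfrac12\Big[\ell\big(\pi(o(a,b)),a\big)-\tau(o(a,b))+\ell\big(\pi(o(b,a)),a\big)+\tau(o(b,a))\Big].$$

Since ln e ≤ e−1, we have p(a,b) ≤ U(a). In particular, U(a) ≥ p(a,a) ≥ 0. For a ≠ b, the τ terms cancel in p(a,b) + p(b,a), and the remaining terms sum to at least 1.

Let φ_x(a,b) be (1 + p(a,b) − p(b,a))/2, clipped to [0,1]. Then φ_x(a,b) + φ_x(b,a) = 1. Before clipping, the value is at most p(a,b). Hence

$$\phi_x(y,b)\le\max\{0,p(y,b)\}\le U(y)\qquad\text{for every }b\ne y.$$

The judge's error is at most r+ε. One comparison evaluates the wager at two views. □

*Proof of part (ii).* Output a reported answer a satisfying φ_x(a,b) < 1/2 for every other reported b, if one exists. Otherwise output any answer. The answer y is always reported. If max_{b≠y} φ_x(y,b) < 1/2, then y is the unique answer satisfying the condition. Markov's inequality bounds the error by 2ρ.

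If k < 2N/3, then N−k > N/3. At most two answers receive N−k or more votes, and y is one of them. If there is only one, output it. Otherwise choose between the two with the judge's probabilities. The error at each record is at most max_{b≠y} φ_x(y,b), whose mean is ρ. □
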